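# The Learning Coefficient of Low-Rank Adaptation in Deep Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayesian generalization error of low-rank adaptation (LoRA) is governed asymptotically by its real log canonical threshold (RLCT). Ferry, Monod and Yano (2026) studied this invariant for one adapter in a linearized network. They showed that it can be changed by unobservable directions and by singularities far from the true update. We compute the RLCT exactly for deep transformer language models of Llama type, without linearization and with adapters on any set of attention and feed-forward matrices. For almost every pretrained network and almost every true update of prescribed ranks, the global RLCT and its multiplicity are those of a product of independent reduced-rank regressions, one for each adapter. This holds under a rank bound which, for the architecture of Llama 3 8B, admits every LoRA rank up to 447. Infinitely many other low-rank updates can realize the same network, but each has a strictly larger threshold, so the posterior recovers the true update itself. For multi-head attention with at least four heads, we determine the learning coefficient at all ranks. Adapters then interact only within three pairs of matrices in each block, and only by saturating at the value for full fine-tuning.

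**Keywords:** Low-rank adaptation; singular learning theory; real log canonical threshold; transformers; gauge symmetry.

## 1 Introduction

LoRA (Hu et al., 2021) fine-tunes a network by replacing each of several weight matrices with
$$W_a=W_{\mathrm{pre},a}+B_aA_a,$$
where $B_a$ has $r_a$ columns and only the factors are trained. The resulting model is singular. Its expected Bayes generalization error is asymptotic to $\lambda/n$, where the learning coefficient $\lambda$ can be far below half the number of parameters.

Ferry, Monod and Yano (2026) began the study of $\lambda$ for LoRA. For a single linearized adapter, they recover the value for reduced-rank regression when the kernel of the *forward–backward (FB) covariance* contains no low-rank matrix. Otherwise they obtain local reductions and bounds, and they show that the global threshold need not be attained at the true update. They leave several adapters as an open problem, and their experiments show that the linearization error grows to order one during training.

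All of these difficulties occur in a transformer. Rescaling one neuron changes two matrices by rank one and preserves the output, so the joint FB covariance has low-rank kernel directions. Exchanging two neurons is a rank-one change of three matrices, and it produces distant parameters with the same output.

**Contributions.** We determine the global RLCT of the full nonlinear model at generic weights. Let $(\lambda_a,\mathfrak m_a)$ be the reduced-rank regression threshold for the shape, LoRA rank and true rank of the matrix $a$. Theorem 3.2.1 shows that, under a mild rank bound,
$$\lambda=\sum_a\lambda_a,\qquad \mathfrak m=1+\sum_a(\mathfrak m_a-1),$$
and that all competing singularities have larger thresholds by an explicit margin. Theorem 3.2.2 removes the rank bound for multi-head attention and identifies exactly when adapters interact. The main idea is to fix the *fine-tuned* network and average over the true update. The average is rotation invariant, and it controls all equivalent networks without requiring their classification.

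**Structure of the Paper.** Section 2 recalls the necessary singular learning theory. Section 3 defines the model and states the results. Section 4 computes the kernel of the joint FB covariance. Section 5 proves additivity, and Section 6 treats all ranks. Section 7 discusses the scope of the results.

**Related Work.** Two lines of work are closest to ours.

**Exact Learning Coefficients.** Aoyagi and Watanabe (2005) solved reduced-rank regression, and Aoyagi (2024) treated deep linear networks. Treisman (2026) rederives the former result by a singular-value computation similar to the one in Section 6.2. Varadarajan et al. (2026) compute the local coefficient of one query–key block under an identifiability assumption. For deep transformers, learning coefficients have been estimated numerically (Wang et al., 2025). We know of no earlier exact value for LoRA in such a network.

**Symmetries of Transformers.** The symmetries of rotary and grouped-query attention are known (Tran et al., 2026; Morrow, 2026), and Konda (2026) studies identifiability of Llama-style decoders. We need an infinitesimal statement on a fixed finite set of words. We prove it directly as a tool, and claim no priority for identifiability itself. Separating ridge functions by differential operators is classical (Diaconis and Shahshahani, 1984). Deducing an almost-sure exponent from an average follows the method used for projection theorems (Kaufman, 1968).

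## 2 Preliminaries on Singular Learning Theory

Throughout, $C$ and $c$ denote positive constants independent of $n$, and matrix norms are Frobenius norms.

### 2.1 Real Log Canonical Thresholds

Let $K\ge0$ be analytic, and let $\Omega$ be a compact semianalytic set with a positive analytic prior. The pair $\operatorname{rlct}_\Omega(K)=(\lambda,\mathfrak m)$ is characterized by
$$\int_\Omega e^{-nK}\asymp n^{-\lambda}(\log n)^{\mathfrak m-1}.$$
The *local* threshold at a zero of $K$ is obtained from a small ball about it. Pairs are ordered so that a larger integral means a smaller threshold. We use three standard facts (Watanabe, 2009; Lin, 2017).

1. If $K\le CK'$, then the threshold of $K$ is at most that of $K'$.
2. For sums of functions in disjoint variables, both $\lambda$ and $\mathfrak m-1$ add.
3. The global threshold is at least the smallest local threshold at a zero in $\Omega$. It is at most the local threshold at any interior zero.

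Suppose $K$ is the Kullback–Leibler (KL) divergence of a realizable analytic model with positive probabilities on a finite sample space. Then the free energy and the Bayes generalization error satisfy (Watanabe, 2009)
$$F_n=nS_n+\lambda\log n-(\mathfrak m-1)\log\log n+O_P(1),\qquad \mathbb E[G_n]=\frac\lambda n+o\Big(\frac1n\Big),\tag{1}$$
where $S_n$ is the empirical entropy.

### 2.2 Reduced-Rank Regression

An *equal-rank point* over $\Delta_0$ is a pair with $BA=\Delta_0$ and $\operatorname{rank}A=\operatorname{rank}B=\operatorname{rank}\Delta_0$. These points form one orbit of $\mathrm{GL}_r$ (Ferry et al., 2026, Section 5), so they share the same local threshold.

**Theorem 2.2.1** (Aoyagi and Watanabe, 2005; see also Treisman, 2026, Theorem A). *Let $\Delta_0\in\mathbb R^{m\times l}$ have rank $\rho\le r$, where $m\le l$ and $r+\rho\le m+l$. The smallest local threshold of $\|BA-\Delta_0\|^2$ with inner dimension $r$ is attained at the equal-rank points, and*
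$$2\lambda=\begin{cases}rm+\rho l-r\rho,& r-\rho<l-m,\\[2pt] ml-\big\lfloor (m+l-r-\rho)^2/4\big\rfloor,& r-\rho\ge l-m.\end{cases}\tag{2}$$
*The multiplicity is $2$ in the second case when $m+l+r+\rho$ is odd, and $1$ otherwise.*

For $r=0$ we use the value $(0,1)$ given by these formulas.

## 3 LoRA in Transformer Language Models

We now describe the architecture and its symmetries, and then state the results.

### 3.1 The Model and Its Gauge Group

The network has $L$ blocks, width $d$ and feed-forward width $p$. It has $h$ heads of even dimension $k=d/h$, and groups of $b$ heads share keys and values. Multi-head attention is the case $b=1$. Each block has seven matrices,
$$W_Q,W_O\in\mathbb R^{d\times d},\qquad W_K,W_V\in\mathbb R^{(d/b)\times d},\qquad W_G,W_U,W_D^{\top}\in\mathbb R^{p\times d}.$$
The states $x_t\in\mathbb R^d$ start as token embeddings. Each block applies
$$x\leftarrow x+\operatorname{Att}(\operatorname{Norm}x),\qquad x_t\leftarrow x_t+\operatorname{MLP}(\operatorname{Norm}x_t).$$
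Here $\operatorname{Norm}x_t=\gamma\odot x_t/\sqrt{\varepsilon+\|x_t\|^2/d}$, with fixed $\varepsilon>0$ and a separate gain $\gamma$ at each occurrence. The next-token distribution is the softmax of an unembedding matrix applied to the normalized last state.

Let $w_i$ be row $i$ of $W_G$, and let $Y_i$ be the product of column $i$ of $W_D$ with row $i$ of $W_U$. With $\operatorname{silu}(t)=t/(1+e^{-t})$,
$$\operatorname{MLP}(z)=\sum_{i=1}^p\operatorname{silu}(w_i\cdot z)\,Y_iz .$$
For head $i$, let $Z_i\in\mathbb R^{d\times d}$ be the product of its output and value matrices. Pair its query rows and its key rows into complex vectors $q_{ij},\kappa_{ij}\in\mathbb C^d$, for $j\le k/2$, and put $M_{ij}=k^{-1/2}\bar q_{ij}\kappa_{ij}^\top$. For distinct rotary frequencies $\omega_j\in(0,\pi)$,
$$\operatorname{Att}(z)_t=\sum_{i=1}^h\sum_{s\le t}\operatorname{softmax}_s\Big(z_t^\top\operatorname{Re}\Big[\sum_je^{\mathrm i\omega_j(s-t)}M_{ij}\Big]z_s\Big)Z_iz_s .$$
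We call the arguments of this softmax *scores*.

Let $W=(W_a)\in\mathcal W$ collect the $7L$ matrices, and let $m_a\le l_a$ be the side lengths of $W_a$. The embeddings, unembedding and gains form a frozen parameter $\vartheta$. Adapters have ranks $0\le r_a\le m_a$, not all zero, and $r_a=0$ means that $W_a$ is frozen. We abbreviate $(B_aA_a)_a$ to $BA$. We assume the following throughout.

- **(B1) Shape.** $h\ge2$, $b\le k+1$, $L<d\le p<2kd$, and $Lp\le\binom{d/b+2}{3}$.
- **(B2) Inputs.** The input distribution has finite support. This support contains all words of some length $T\ge 2k+11$ in some $d+2$ tokens.
- **(B3) Realizability.** Next tokens are drawn from the network $W_*=W_{\mathrm{pre}}+\Delta_0$, where $\operatorname{rank}\Delta_{0,a}=\rho_a\le r_a$.

Let $f(W)$ be the vector of all next-token probabilities on the support. Let $\mathcal K(W)$ be the KL divergence from $W_*$ to $W$, and put $K(A,B)=\mathcal K(W_{\mathrm{pre}}+BA)$. On compact sets, $\mathcal K(W)\asymp\|f(W)-f(W_*)\|^2$.

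**Definition 3.1.1** (Network gauge group). Each block contains three *pairs* $(P,P')$, each with an algebra $\mathfrak a$ of block-diagonal matrices.

| Pair $(P,P')$ | Diagonal blocks of $\mathfrak a$ | $\dim\mathfrak a$ |
|---|---|---|
| $(W_Q^\top,W_K)$ | complex numbers, as $2\times2$ matrices | $d/b$ |
| $(W_O,W_V)$ | real $k\times k$ matrices | $dk/b$ |
| $(W_D,W_U)$ | real scalars | $p$ |

An invertible $g\in\mathfrak a$ acts by $(P,P')\cdot g=(Pg,g^{-1}P')$. For the attention pairs, the blocks of $g$ are repeated in $Pg$ for each of the $b$ heads of a group. The product of these groups over all pairs is denoted by $\Gamma$.

### 3.2 The Global Threshold

Let $(\lambda_a,\mathfrak m_a)$ be the pair of Theorem 2.2.1 for $(m_a,l_a,r_a,\rho_a)$. *Almost surely* means for almost every $(\vartheta,W_{\mathrm{pre}},\Delta_0)$, where $\Delta_0$ ranges over the manifold of updates with ranks $\rho_a$. The case $\Delta_0=0$ is included. The domain $\Omega$ is any compact semianalytic set with an equal-rank point over $\Delta_0$ in its interior.

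**Theorem 3.2.1** (Additivity). *Suppose that $\mu:=\min_a(m_a-k-r_a-\rho_a)\ge1$. Then, almost surely,*
$$\operatorname{rlct}_\Omega(K)=(\lambda,\mathfrak m)=\Big(\sum_a\lambda_a,\ 1+\sum_a(\mathfrak m_a-1)\Big).$$
*Moreover, every zero of $K$ with $BA\ne\Delta_0$ has local learning coefficient at least $\lambda+\mu/2$.*

**Theorem 3.2.2** (All ranks). *Suppose that $b=1$ and $h\ge4$. For all ranks $0\le\rho_a\le r_a\le d$, the global learning coefficient is almost surely*
$$\lambda=\sum_{\text{blocks}}\Big[\min\Big\{\lambda_Q+\lambda_K,\ d^2-\frac d2\Big\}+\min\Big\{\lambda_O+\lambda_V,\ d^2-\frac{dk}2\Big\}+\min\Big\{\lambda_D+\lambda_U,\ dp-\frac p2\Big\}+\lambda_G\Big].$$

The second entry of each minimum is half the dimension of the pair modulo its gauge group. By (1), these theorems give the leading term of the Bayes generalization error. The margin in Theorem 3.2.1 has a further consequence.

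**Corollary 3.2.3.** *In the setting of Theorem 3.2.1, the posterior probability of $\|BA-\Delta_0\|\ge\epsilon$ tends to zero in probability for every $\epsilon>0$.*

*Proof.* Cover this compact subset of $\Omega$ by finitely many closed balls, on each of which either $K>0$ or the learning coefficient is at least $\lambda+\mu/2$. Balls of the first kind have exponentially small posterior mass, by the uniform law of large numbers. For the others, compare the expansion (1) on the ball with the expansion on $\Omega$. ∎

**Example 3.2.4.** Llama 3 8B (Grattafiori et al., 2024) has $L=h=32$, $d=4096$, $k=128$, $b=4$ and $p=14336$. It satisfies (B1), and $\mu\ge1$ whenever all $r_a\le447$. Adapters of rank 16 on all 224 matrices have 41,943,040 parameters. For a common true rank $\rho$, Theorem 3.2.1 gives the following values.

| $\rho$ | $\lambda$ | $\mathfrak m$ |
|---|---|---|
| 0 | 5,765,120 | 1 |
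| 1 | 6,713,856 | 65 |
| 16 | 20,942,848 | 1 |

**Example 3.2.5.** With a single head, additivity fails even at rank one. Adapt $W_O$ and $W_V$ in one block with rank $r\le d/2$ each, and let $\Delta_0=0$. The network depends on the adapters only through
$$(W_O+B_1A_1)(W_V+B_2A_2)-W_OW_V=B_1\,[A_1(W_V+B_2A_2)]+[W_OB_2]\,A_2 .$$
For invertible $W_O$ and $W_V$, the bracketed matrices can replace $A_1$ and $B_2$ as coordinates near zero. The two ranks therefore merge, as in the expressivity results of Zeng and Lee (2024). By (2),
$$2\lambda\le 2rd-r^2<2rd-2\lfloor r^2/4\rfloor=2\lambda_O+2\lambda_V.$$

## 4 Forward–Backward Geometry of the Transformer

The joint analogue of the FB covariance is the Fisher information with respect to $W$. Its kernel is $\ker\mathrm df_W$. We show that this kernel is generically the tangent space of the gauge orbit, and then extend this to every equivalent network.

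Put $N=\dim\mathcal W-\dim\Gamma$. The map $f$ is an analytic function of the invariants
$$\pi(W)=(M_{ij},Z_i,Y_i,w_i).$$
After stacking the heads of each group, $\pi$ consists of the $w_i$ and of real or complex matrix products in disjoint variables, with inner dimension $1$ or $k<d$. The differential of a product $RR'$ of size $n_1\times n_2$ has rank
$$n_1n_2-(n_1-\operatorname{rank}R)(n_2-\operatorname{rank}R').$$
This is maximal exactly when both factors have full rank. Hence $\operatorname{rank}\mathrm df_W\le N$. When equality holds, $\Gamma$ acts freely at $W$ and $\ker\mathrm df_W$ is the tangent space of the orbit.

### 4.1 Separating Neurons and Heads

In this subsection, indices run over the neurons or heads of all blocks. A dot denotes the variation induced by a tangent vector $\dot W$.

**Lemma 4.1.1.** *Let $\mathcal U\subseteq\mathbb R^d$ have dimension $d/b$, and take generic feed-forward weights. Let $G=\sum_{\nu\ge2}G_\nu$ be the Taylor expansion of the variation of $\sum_i\operatorname{silu}(w_i\cdot z)Y_iz$. If the Jacobian matrices $\mathrm dG_{13}$ and $\mathrm dG_{15}$ vanish on $\mathcal U$, then all $\dot w_i$ and $\dot Y_i$ vanish.*

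*Proof.* We first show that if $\nu\ge9$ and the $R_i$ are quadratic forms on $\mathcal U$, then
$$\sum_i(w_i\cdot z)^\nu R_i(z)=0\text{ on }\mathcal U\quad\Longrightarrow\quad\text{all }R_i=0.\tag{3}$$
By (B1), the cubes of the $Lp$ generic forms $w_i|_{\mathcal U}$ are linearly independent. Fix $i$, and choose a cubic form $\chi$ with $\chi(w_{i'}|_{\mathcal U})=\delta_{ii'}$. For polynomials $\phi$ and $R$,
$$\chi(\partial)[\phi(w\cdot z)R]=\chi(w)\,\phi'''(w\cdot z)R+\cdots,$$
where the omitted terms have the same form with $R$ replaced by polynomials of lower degree. Thus $\chi(\partial)^3$ annihilates every summand with $i'\ne i$.

In coordinates $(t,y)$ with $t=w_i\cdot z$, the operator $\chi(\partial)^3$ is $\partial_t^9$ plus terms that lower the degree in $y$. If $R_i\neq0$, the part of $t^\nu R_i$ of highest degree in $y$ survives. This proves (3).

The coefficients of $t^{12}$ and $t^{14}$ in $\operatorname{silu}(t)=\frac t2+\frac t2\tanh\frac t2$ are nonzero. So for $\nu\in\{12,14\}$, the form $G_{\nu+1}$ is a nonzero multiple of
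$$\sum_i(w_i\cdot z)^{\nu-1}R_{i,\nu}(z),\qquad R_{i,\nu}(z)=\nu(\dot w_i\cdot z)Y_iz+(w_i\cdot z)\dot Y_iz .$$
Apply (3), with exponent $\nu-2$, to each entry of the Jacobian. With Euler's identity, this shows that each summand vanishes to second order along $\mathcal U$.

Neither $w_i\cdot z$ nor $Y_iz$ vanishes identically on $\mathcal U$. Therefore $R_{i,12}$ and $R_{i,14}$ vanish to second order along $\mathcal U$, and by subtraction so does the linear form $\dot w_i\cdot z$. Hence $\dot w_i=0$, and then $\dot Y_i=0$ in the same way. ∎

**Lemma 4.1.2.** *For generic attention weights, suppose that the variations of*
$$\sum_iZ_i,\qquad \sum_iM_{ij}\otimes Z_i,\qquad \sum_i(M_{ij}^\top e_1)^{\otimes2}\otimes Z_i\tag{4}$$
*vanish for every $j$. Then all $\dot M_{ij}$ and $\dot Z_i$ vanish.*

*Proof.* Generically, the $Z_i$ are linearly independent, and so are the $M_{ij}$ for each $j$. In addition, the $M_{i'j}$ with $i'$ outside the group of $i$ are independent modulo the tangent space $\mathcal T_{ij}$ of the rank-one matrices at $M_{ij}$.

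Each of these is a maximal-rank condition, so one example suffices. Assign the matrix unit $E_{\alpha\beta}$ to head $\alpha$ of block $\beta$. For the last condition, change the group of $i$ so that $M_{ij}=E_{dd}$, and use $h,L<d$.

Let $\ell_i$ be real functionals dual to the $Z_i$, and put $c_{ii'}=-\ell_i(\dot Z_{i'})$. Apply $\ell_i$ to the second equation, and then substitute the result back into it. This gives
$$\dot M_{ij}=\sum_{i'}c_{ii'}M_{i'j},\qquad \dot Z_{i'}=-\sum_ic_{ii'}Z_i .$$
Reducing the first identity modulo $\mathcal T_{ij}$ shows that $c_{ii'}=0$ unless $i'$ lies in the group of $i$. The equation $\sum_i\dot Z_i=0$ gives $\sum_{i'}c_{ii'}=0$.

Within the group of $i$, write $M_{i'j}^\top e_1=\xi_{i'j}\kappa_{ij}$. The coefficient of $Z_i$ in the third equation now yields
$$\sum_{i'\ne i}c_{ii'}(\xi_{i'j}-\xi_{ij})^2=0,\qquad j=1,\dots,k/2 .$$
This is a real linear relation among $b-1\le k$ generic vectors of $\mathbb C^{k/2}$. So $c_{ii'}=0$ for $i'\neq i$, and then $c_{ii}=0$. ∎

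### 4.2 The Kernel of the Joint Covariance

**Proposition 4.2.1.** *For almost every $(\vartheta,W)$, we have $\operatorname{rank}\mathrm df_W=N$.*

*Proof.* By analyticity, one such parameter suffices. We use repeatedly that rank at least $N$ is an open condition, so that it may be checked on a limit of rescaled Jacobians.

*Step 1: reduction to Taylor coefficients.* Choose an injective unembedding whose image does not contain the all-ones vector. With nonzero gains, the map from the last state to the probabilities is then an immersion. We may therefore regard the last state as the output.

Multiply the embeddings and all $W_O,W_D$ by $\tau$, and set all gains to $\sqrt\varepsilon/\tau$. As $\tau\to0$, the states divided by $\tau$ converge, with their derivatives, to those of the network without normalization. It suffices to treat that network.

Embed the $d+2$ tokens of (B2) as $0,\eta e_1,\dots,\eta e_d,-\eta e_1$. As $\eta\to0$, divided differences of outputs converge to the following functionals of the Taylor series at $x=0$.

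(i) The coefficients of *square-free* monomials of degree at most 15. Square-free means that at most one coordinate of each $x_t$ occurs, to the first power.

(ii) The sums $\sum_{t,t'}\alpha_j(t)\alpha_j'(t')\,[x_{T,1}^2\,x_1x_tx_{t'}]$, where $2\le t\le k+2<t'\le2k+3$. The bracket denotes the coefficient of $x_{T,1}^2$ that is trilinear in $x_1,x_t,x_{t'}$.

In (ii), we choose $\alpha_j$ so that $\sum_t\alpha_j(t)e^{\mathrm i\omega(t-T)}$ is $1$ at $\omega=\omega_j$ and $0$ at the other elements of $\{0,\pm\omega_1,\dots,\pm\omega_{k/2}\}$. This is an invertible Vandermonde system. We choose $\alpha'_j$ in the same way.

*Step 2: making the sublayers parallel.* Fix generic weights. Multiply the first $W_O$ by $\theta$, and all other $W_O$ and all $W_D$ by $\zeta$. Divide the Jacobian columns of the first attention sublayer by $\theta$ and the remaining columns by $\zeta$. As $\zeta\to0$, the variation of the output tends to
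$$\dot{\operatorname{Att}}{}^{(1)}(x)_T+\sum_{\beta=2}^L\dot{\operatorname{Att}}{}^{(\beta)}(y)_T+G(y_T),\qquad y=x+\theta\operatorname{Att}^{(1)}(x),\tag{5}$$
with $G$ as in Lemma 4.1.1. We must show, for some $\theta\ne0$, that if (i) and (ii) annihilate (5), then $\mathrm d\pi(\dot W)=0$.

*Step 3: the feed-forward term.* Each term of $y_T$ is a product of scores with one linear image of some $x_s$. Each term of $G(y_T)$ contains at least two such linear factors, and scores have degree two. A term of degree five therefore contains at most one score. Among positions below $T$, only scores depend on the position. Hence (ii) annihilates $G(y_T)$.

For (i), we may discard terms of degree at least two in $x_T$. Then $\operatorname{Att}^{(1)}(x)_T=u_0+u_1$, where $u_1$ is linear in $x_T$ and
$$u_0=\frac1TZ\sum_{t<T}x_t,\qquad Z=\sum_{i\text{ in block }1}Z_i.$$
The image $\mathcal U$ of $Z$ has dimension $d/b$. Put $H_\nu=\theta^{\nu-1}\mathrm dG_\nu|_{\mathcal U}$, a matrix-valued form of degree $\nu-1$ on $\mathcal U$. Taylor's formula and Euler's identity give
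$$G_\nu(y_T)\equiv H_\nu(u_0)\,\big(x_T+\theta u_1+\theta u_0/\nu\big).$$

Now regard $H_2,\dots,H_{15}$ as free unknowns, together with the variations $(\dot M_{ij},\dot Z_i)$. Applying (i) and (ii) to (5) defines a linear map $\mathcal L_\theta$ of these unknowns, which is continuous at $\theta=0$. If $\mathcal L_0$ is injective, then so is $\mathcal L_\theta$ for small $\theta\ne0$, and Lemma 4.1.1 finishes the proof.

*Step 4: injectivity of $\mathcal L_0$.* Let $c_{i,t}$ be the score of head $i$ from position $T$ to position $t$. The square-free part of the output of this head is
$$\frac1T\sum_{t\le T}Z_ix_t-\frac1{T^2}\sum_{s\ne t,\ s,t<T}c_{i,t}Z_ix_s .$$
Take an element of $\ker\mathcal L_0$. Degree one gives $\sum_i\dot Z_i=0$.

Let $\Theta_t(x_T,x_t,x_s)$ be the variation of $\sum_ic_{i,t}Z_ix_s$. The term $H_3(u_0)x_T$ is symmetric in the positions below $T$. So degree three shows that $\Theta_t(z,v,v')+\Theta_s(z,v',v)$ does not depend on the distinct positions $s,t<T$. It follows that $\Theta_t$ does not depend on $t$.

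But $\Theta_t$ contains only the nonzero frequencies $\pm\omega_j$, and $T-1\ge k+1$. Each frequency component therefore vanishes. This says that the second expression in (4) has zero variation.

The square-free attention terms are now zero. The coefficient on positions $1,\dots,\nu-1,T$ is a nonzero multiple of the polarization of $H_\nu\circ Z$, so $H_\nu=0$.

Finally, the only attention terms that survive (ii) are $2T^{-3}c_{i,t}c_{i,t'}Z_ix_1$. They give a nonzero multiple of the variation of the third expression in (4). Lemma 4.1.2 now shows that $\mathcal L_0$ is injective. ∎

### 4.3 Generic Fibers

Call $W$ *regular* if $\operatorname{rank}\mathrm df_W=N$ and all maximal minors of every $W_a$ are nonzero. Both conditions are $\Gamma$-invariant.

Let $\bar W$ be any point of rank $N$, let $X$ range over the sum of the algebras $\mathfrak a$, and let $v$ be normal to the orbit of $\bar W$. By the inverse function theorem,
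$$(X,v)\mapsto W=(\bar W+v)\cdot(I+X)\tag{6}$$
is a local chart. In it, $f(W)=f(\bar W+v)$, and $v\mapsto f(\bar W+v)$ is a bi-Lipschitz embedding.

**Lemma 4.3.1.** *For almost every $(\vartheta,W_*)$, every $\bar W$ with $f(\bar W)=f(W_*)$ is regular.*

*Proof.* By Proposition 4.2.1, for almost every $\vartheta$ the irregular set $\mathcal B$ is Lebesgue null. We claim that $f(\mathcal B)$ has zero $N$-dimensional Hausdorff measure. For the points of rank below $N$, this is the Sard–Federer theorem: a smooth map sends such points to a set of $\mathcal H^N$-measure zero (Federer, 1969, 3.4.3). The other points lie in countably many charts (6). In each chart, the invariant null set $\mathcal B$ corresponds to a null set of values of $v\in\mathbb R^N$. This proves the claim.

The same charts show that the preimage of an $\mathcal H^N$-null set meets the regular set in a Lebesgue null set. Hence $f^{-1}(f(\mathcal B))$ is null. ∎

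## 5 Global Geometry and Additivity

We now prove Theorem 3.2.1. The substitution $W_{\mathrm{pre}}=W_*-\Delta_0$ preserves measure. Our conclusions are Borel conditions, since they can be expressed by the growth of $\int e^{-nK}$ over rational balls. By Fubini's theorem, we may therefore fix $(\vartheta,W_*)$ as in Lemma 4.3.1 and prove them for almost every $\Delta_0$. The set of networks equivalent to $W_*$ then stays fixed as $\Delta_0$ varies.

### 5.1 Averaging over the True Update

Consider one adapter, transposed if necessary so that its shape is $m\times l$ with $m\le l$. Let $A$, $B$ and $A_0\in\mathbb R^{\rho\times l}$ be independent standard Gaussian matrices. Independently, let $B_0\in\mathbb R^{m\times\rho}$ have uniformly random orthonormal columns. The law of $\Delta_0=B_0A_0$ has the same null sets as volume on the matrices of rank $\rho$. Define
$$\psi_n(E)=\mathbb E\,e^{-\frac n2\|BA-\Delta_0-E\|^2},\qquad D(E)=\det(I+EE^\top)^{1/2}.$$
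We have $D(E)=D(E^\top)$. Multiplying $E$ by a bounded matrix with bounded inverse changes $D(E)$ by a bounded factor. Moreover, for a standard Gaussian vector $\xi$,
$$D(E)^{-1}=\mathbb E\,e^{-\frac12\|\xi^\top E\|^2}.\tag{7}$$

Put $\Sigma=I+n(BB^\top+B_0B_0^\top)$, with eigenvalues $S_1^2\le\dots\le S_m^2$. Integrating out $A$ and $A_0$ gives
$$\psi_n(E)=\mathbb E\Big[(\det\Sigma)^{-l/2}\,e^{-\frac n2\|\Sigma^{-1/2}E\|^2}\Big].\tag{8}$$

**Lemma 5.1.1.** *Uniformly in $E$ and $n\ge2$,*
$$\mathbb E\Big[e^{-\frac12\|\Sigma^{-1/2}E\|^2}\ \Big|\ S_1,\dots,S_m\Big]\le C\prod_{j=1}^mD(E/S_j)^{-1}.\tag{9}$$
*If $(\lambda_0,\mathfrak m_0)$ is the pair of Theorem 2.2.1 for $(m,l,r,\rho)$, then*
$$\psi_n(E)\le Cn^{-\lambda_0}(\log n)^{\mathfrak m_0-1}\,D(\sqrt nE)^{-(m-r-\rho)_+}.\tag{10}$$

*Proof.* By rotation invariance we may write $\Sigma=U^\top S^2U$, where $S=\operatorname{diag}(S_j)$ and $U$ is an independent Haar orthogonal matrix. A standard Gaussian matrix can be written as $\Xi=\Lambda U$, with $\Lambda$ lower triangular and independent of $U$.

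Since the $S_j$ increase, $\|S^{-1}\Lambda S\|\le\|\Lambda\|$. Hence $\|S^{-1}\Xi E\|\le\|\Lambda\|\,\|S^{-1}UE\|$. By (7),
$$\prod_jD(E/S_j)^{-1}=\mathbb E_\Xi\, e^{-\frac12\|S^{-1}\Xi E\|^2}\ge\mathbb P(\|\Lambda\|\le1)\;\mathbb E_U\,e^{-\frac12\|S^{-1}UE\|^2}.$$
This proves (9). As $S_j=1$ for $j\le m-r-\rho$, equation (8) gives
$$\psi_n(E)\le C\psi_n(0)\,D(\sqrt nE)^{-(m-r-\rho)_+}.$$

To bound $\psi_n(0)$, rotate $B_0$ to the first $\rho$ coordinate vectors, and let $B_2$ consist of the last $m-\rho$ rows of $B$. The matrix determinant lemma gives $\det\Sigma\ge n^\rho\det(I+nB_2^\top B_2)$. Therefore
$$\psi_n(0)\le n^{-\rho l/2}\;\mathbb E\,e^{-\frac n2\|B_2A\|^2}.$$
The last integrand decreases along rays, so its expectation is at most a constant times its integral over the unit ball.

Apply Theorem 2.2.1 to $(m-\rho,l,r,0)$. This quadruple falls under the same case of (2) as $(m,l,r,\rho)$ and has the same multiplicity. Its learning coefficient is $\lambda_0-\rho l/2$, which proves (10). If $B_2$ is empty, then $\lambda_0=\rho l/2$ and the bound is immediate. ∎

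### 5.2 Integration along Gauge Orbits

From now on, $\mathbb E$ averages independently over all adapters, and $W=W_*+BA-\Delta_0$. For $\bar W$ in the fiber $f^{-1}(f(W_*))$, put
$$E(X)=\bar W\cdot(I+X)-W_* .$$

**Lemma 5.2.1.** *For every sufficiently small $\delta>0$, the point $\bar W$ has a neighborhood $\mathcal O$ such that, for large $n$,*
$$\mathbb E\big[\mathbf 1_{\mathcal O}(W)\,e^{-Cn\mathcal K(W)}\big]\le Cn^{\frac12\dim\Gamma}\int_{\|X\|\le\delta}\prod_a\psi_{a,n}\big(E_a(X)\big)\,\mathrm dX.\tag{11}$$

*Proof.* Use the chart (6), restricted so that $W=(\bar W+v)\cdot(I+X_0)$ with $\|X_0\|\le\delta/2$. Then $\mathcal K(W)\ge c\|v\|^2$. For $\|X-X_0\|\le n^{-1/2}$, it follows that
$$n\|W-\bar W\cdot(I+X)\|^2\le C\big(n\mathcal K(W)+1\big).$$
Integrating over these $X$ gives
$$e^{-Cn\mathcal K(W)}\le Cn^{\frac12\dim\Gamma}\int_{\|X\|\le\delta}e^{-\frac n2\|BA-\Delta_0-E(X)\|^2}\mathrm dX .$$
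Take expectations. ∎

Although the orbit is curved, its equations are affine up to an invertible factor. For a pair $(P,P')$,
$$E_P(X)=(\bar P-P_*)+\bar PX,\qquad E_{P'}(X)=(I+X)^{-1}\big[(\bar P'-P'_*)-XP_*'\big].\tag{12}$$
This exact identity takes the place of a linearization assumption.

**Lemma 5.2.2.** *For each pair and $\delta\le\frac12$,*
$$n^{\frac12\dim\mathfrak a}\int_{X\in\mathfrak a,\ \|X\|\le\delta}D\big(\sqrt nE_P(X)\big)^{-k}D\big(\sqrt nE_{P'}(X)\big)^{-k}\,\mathrm dX\le C.$$

*Proof.* The factor $(I+X)^{-1}$ in (12) may be dropped at bounded cost. Extend the integral to all of $\mathfrak a$. By (7), the integrand is an average of functions $e^{-\|u+\Lambda X\|^2}$ with $\Lambda$ linear. Completing the square shows that the integral of such a function is largest when $u=0$. We may thus drop the constant terms in (12). After rescaling $X$, it remains to prove that
$$\int_{\mathfrak a}D(\bar PX)^{-k}D(XP_*')^{-k}\,\mathrm dX<\infty .$$

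For the attention pairs, regularity gives $D(\bar PX),\,D(XP'_*)\ge cD(X)$. The integral of $D(X)^{-2k}$ factors over diagonal blocks. A rotary block contributes $\int_{\mathbb C}(1+|x|^2)^{-2k}\,\mathrm dx<\infty$. For a $k\times k$ block with singular values $y_i$, Lebesgue measure has density proportional to
$$\prod_{i<j}|y_i^2-y_j^2|\le\prod_i(1+y_i^2)^{k-1}.$$
This leaves the integrable function $\prod_i(1+y_i^2)^{-1}$.

For the feed-forward pair, let $X=\operatorname{diag}(x_1,\dots,x_p)$. Any $d$ columns of $\bar P$ are independent. The Cauchy–Binet formula therefore gives $D(\bar PX)^2\ge c\prod_{i\in J}(1+x_i^2)$ for every set $J$ of size $d$. Taking the geometric mean over $J$,
$$D(\bar PX)^2\ge c\prod_{i=1}^p(1+x_i^2)^{d/p}.$$
The same bound holds for $XP_*'$. The integral converges because $2kd>p$. ∎

### 5.3 Proof of Additivity

**Lemma 5.3.1.** *Let $\mathcal F$ be a subset of the fiber. Suppose that, for each $\bar W\in\mathcal F$ and some neighborhood $\mathcal O$, the left side of (11) is $O(n^{-\lambda'}(\log n)^{\mathfrak m'-1})$. Then, for almost every $\Delta_0$, every zero of $K$ with $W\in\mathcal F$ has local threshold at least $(\lambda',\mathfrak m')$.*

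*Proof.* Countably many of the neighborhoods cover $\mathcal F$. By Fatou's lemma, for almost every $\Delta_0$ each of them satisfies
$$\liminf_{n\to\infty}\ n^{\lambda'}(\log n)^{1-\mathfrak m'}\;\mathbb E_{A,B}\big[\mathbf 1_{\mathcal O}(W)e^{-CnK}\big]<\infty .$$
The Gaussian density of $(A,B)$ is positive. A zero with smaller local threshold would therefore make one of these expressions tend to infinity. ∎

*Proof of Theorem 3.2.1.* Let $(\lambda,\mathfrak m)$ be the claimed pair. Near an equal-rank point over $\Delta_0$, we have $K\le C\sum_a\|B_aA_a-\Delta_{0,a}\|^2$. By Theorem 2.2.1, $\operatorname{rlct}_\Omega(K)\le(\lambda,\mathfrak m)$.

For the reverse inequality, note that $m_a-r_a-\rho_a\ge k+\mu$ for every $a$. Also, $\prod_aD(\sqrt nE_a)^2\ge1+n\|E\|^2$. Hence (10) gives
$$\prod_a\psi_{a,n}(E_a)\le Cn^{-\lambda}(\log n)^{\mathfrak m-1}\,(1+n\|E\|^2)^{-\mu/2}\prod_aD(\sqrt nE_a)^{-k}.$$
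Insert this into (11), enlarge the domain to a product over pairs, and apply Lemma 5.2.2. For every $\bar W$ in the fiber, (11) is then $O(n^{-\lambda}(\log n)^{\mathfrak m-1})$. By Lemma 5.3.1, $\operatorname{rlct}_\Omega(K)\ge(\lambda,\mathfrak m)$.

If $\bar W\ne W_*$, choose $\delta$ so small that $\|E(X)\|\ge c$ on the domain of integration. The bound improves by the factor $n^{-\mu/2}$. Lemma 5.3.1, applied to the fiber without $W_*$, proves the second assertion. ∎

## 6 Saturation at High Rank

This section proves Theorem 3.2.2, so we assume $b=1$ and $h\ge4$. For each pair, $P$ and $P'^\top$ then have the same shape $d\times l$, with $l\in\{d,p\}$. We index them by $1$ and $2$, and put
$$N'=2dl-\dim\mathfrak a,\qquad\lambda_{\mathrm{pair}}=\min\{\lambda_1+\lambda_2,\ N'/2\}.$$

### 6.1 Comparison with Full Fine-Tuning

The upper bound rests on a fact that holds for any analytic architecture.

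**Lemma 6.1.1.** *Let $\phi$ be an analytic map of some weight matrices, whose differential has rank at most $N'$ everywhere. For almost every $(W_{\mathrm{pre}},\Delta_0)$, the integral of $e^{-n\|\phi(W)-\phi(W_*)\|^2}$ over any neighborhood of an equal-rank point over $\Delta_0$ is at least $cn^{-N'/2}$.*

*Proof.* For each matrix, write $BA=B'A'+B''A''$ with inner dimensions $\rho$ and $r-\rho$. Let $\nu\le N'$ be the largest rank, over all $(W_{\mathrm{pre}},A,B)$, of the derivative of $\phi(W_{\mathrm{pre}}+BA)$ with respect to $(A',B',A'')$.

Replacing $(W_{\mathrm{pre}},A'')$ by $(W_{\mathrm{pre}}+B''A'',0)$ does not change this derivative. So the rank $\nu$ is attained on the slice $A''=0$, and by analyticity it is attained almost everywhere on that slice. For almost every $W_{\mathrm{pre}}$ and $\Delta_0=B_0A_0$, it is therefore attained at $(A',B',A'')=(A_0,B_0,0)$ with $B''$ arbitrarily small.

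At $(A_0,B_0,0)$, the value of $\phi$ is $\phi(W_*)$ for every $B''$. By the constant rank theorem, with $B''$ as a parameter, the equation $\phi(W)=\phi(W_*)$ holds on a nearby submanifold of codimension $\nu$. A tube of radius $n^{-1/2}$ about it gives the bound. ∎

### 6.2 The Interaction within a Pair

For the lower bound, we return to the averages of Section 5.

**Lemma 6.2.1.** *For each pair, all ranks, and $\delta\le\frac12$,*
$$I_n:=n^{\frac12\dim\mathfrak a}\int_{\|X\|\le\delta}\psi_{1,n}\big(E_P(X)\big)\,\psi_{2,n}\big(E_{P'}(X)^\top\big)\,\mathrm dX\le Cn^{-\lambda_{\mathrm{pair}}}(\log n)^C .$$
*Here, for the pair $(W_O,W_V)$, we take $B_0$ to be standard Gaussian.*

This choice of $B_0$ affects neither the null sets of $\Delta_0$ nor the proofs of (8), (9) and (11).

*Proof.* Write $\lesssim$ for an inequality up to a constant and a power of $\log n$. We may discard the event that some factor $B$ or $B_0$ has norm above $\log n$, since its probability decays faster than every power of $n$.

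Insert (8) and (12). The invertible factor in $E_{P'}^\top$ acts on the right, so it changes the norm in (8) by a bounded factor. Completing the square as in Lemma 5.2.2, we obtain
$$I_n\lesssim\mathbb E\big[(\det\Sigma_1\det\Sigma_2)^{-l/2}J\big],\qquad J=\int_{\mathfrak a}e^{-\frac12\|\Sigma_1^{-1/2}\bar PX\|^2-\frac12\|\Sigma_2^{-1/2}(XP_*')^\top\|^2}\mathrm dX.$$
Let $\sigma_1\le\dots\le\sigma_{2d}$ be the square roots of the eigenvalues of $\Sigma_1$ and $\Sigma_2$ together. Let $\bar J$ be the conditional expectation of $J$ given the two spectra.

*Rotary and feed-forward pairs.* Suppose that $\sigma_1$ belongs to $\Sigma_1$; the other case is symmetric. Its unit eigenvector $u$ may be taken uniformly distributed, and
$$\Sigma_1^{-1}\succeq\tfrac12\big(\sigma_1^{-2}uu^\top+n^{-2}I\big).$$
Let $\bar P_\beta$ consist of the columns of $\bar P$ in the diagonal block $\beta$, which has size $|\beta|\in\{1,2\}$. Integrating block by block gives
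$$J\le C\sigma_1^{\dim\mathfrak a}\prod_\beta\big(\|u^\top\bar P_\beta\|+n^{-1}\big)^{-|\beta|}.$$
By regularity, the columns of $\bar P$ orthogonal to a given unit vector are linearly independent. The corresponding linear forms extend to local coordinates on the sphere, so the product has expectation $\lesssim1$. Thus $\bar J\lesssim\sigma_1^{\dim\mathfrak a}$.

On the event $\sigma\le\sigma_1<2\sigma$, each adapter satisfies $\Sigma\succeq\frac12\big(\sigma^2I+n(BB^\top+B_0B_0^\top)\big)$. By (8) and (10), this event contributes
$$\lesssim\sigma^{-N'}\psi_{1,n/\sigma^2}(0)\,\psi_{2,n/\sigma^2}(0)\lesssim\sigma^{-N'}\min\big\{1,(\sigma^2/n)^{\lambda_1+\lambda_2}\big\}\le n^{-\lambda_{\mathrm{pair}}}.$$
Summing over the $O(\log n)$ dyadic values of $\sigma\ge1$ proves the claim for these pairs.

*The value–output pair.* Here $l=d$. Apply (9) and regularity, and factor over the $h$ diagonal blocks. For singular values $y_1\le\dots\le y_k$, Lebesgue measure on a block has density at most $C\prod_iy_i^{2i-2}$. Hence
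$$\bar J\le C\prod_{i=1}^k\Big(\int_0^\infty y^{2i-2}\prod_{j\le2i}\min\{1,\sigma_j/y\}\,\mathrm dy\Big)^h\lesssim\prod_{i=1}^k(\sigma_1\cdots\sigma_{2i-1})^h.\tag{13}$$
The last step follows by splitting each integral at $1$ and $\sigma_{2i}$.

Partition the values $S_j$ of both adapters into dyadic cells. There are $\lesssim1$ cells. In each cell, replace $S_j$ by its lower endpoint, capped at $\sqrt n$. This costs only a logarithmic factor. For adapter $i$, put $R_i=r_i+\rho_i$, and for $0\le t\le\frac12\log n$ let
$$c_i(t)=\#\{j:\log S_j\le t\}\ge(d-R_i)_+.$$

The matrix $(B\ B_0)$ is Gaussian of size $d\times R_i$. By the joint density of its singular values (Muirhead, 1982, Chapter 3), the probability of the cell for this adapter is
$$\lesssim\prod_{j>(d-R_i)_+}(S_j/\sqrt n)^{2j-1+R_i-d}=\exp\Big(-\int c_i\,(c_i+R_i-d)\,\mathrm dt\Big).$$
Likewise, $(\det\Sigma_i)^{-d/2}\lesssim\exp\big(-\int d\,(d-c_i)\,\mathrm dt\big)$. For integers $c\ge0$ we have $\sum_{i\le k}(2i-1-c)_+\le\frac14(2k-c)_+^2$, so (13) gives
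$$\bar J\lesssim\exp\int\tfrac h4\,(2k-c_1-c_2)_+^2\,\mathrm dt.$$
The cell therefore contributes $\lesssim\exp\int\big(\Phi(c_1,c_2)-2d^2\big)\,\mathrm dt$, where
$$\Phi(c_1,c_2)=\sum_{i=1}^2c_i(2d-R_i-c_i)+\frac h4(2k-c_1-c_2)_+^2 .$$

It remains to maximize $\Phi$ over nonnegative integers. If $c_1+c_2\ge2k$, then (2) gives $\Phi\le2d^2-2\lambda_1-2\lambda_2$. On the triangle $c_1+c_2\le2k$, the function $\Phi$ is convex in each variable separately, because $h\ge4$. Its maximum over the integer points is thus attained on the hypotenuse or at the origin, where $\Phi=hk^2=2d^2-N'$.

So $\Phi-2d^2\le-2\lambda_{\mathrm{pair}}$. Integrating over $0\le t\le\frac12\log n$ proves the lemma. ∎

*Proof of Theorem 3.2.2.* Let $\lambda$ be the claimed value. Enlarge the domain in (11) to a product over pairs. Apply Lemma 6.2.1 to the pairs and (10) to the gate matrices. This bounds (11) by $Cn^{-\lambda}(\log n)^C$ at every point of the fiber. By Lemma 5.3.1, the global learning coefficient is at least $\lambda$.

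Conversely, $K\le C\|\pi(W)-\pi(W_*)\|^2$ near an equal-rank point. The right side is a sum over pairs and gate matrices in disjoint variables. A gate matrix contributes $\lambda_G$. A pair contributes at most $\lambda_1+\lambda_2$ by Theorem 2.2.1, and at most $N'/2$ by Lemma 6.1.1. Hence the learning coefficient is at most $\lambda$. ∎

## 7 Discussion

In a generic Llama-type network, the learning coefficient of LoRA depends only on the dimensions of the architecture, the adapter ranks and the true ranks. The low-rank kernel directions and competing singularities anticipated by Ferry et al. (2026) are present. In the range of Theorem 3.2.1, however, they change neither the coefficient nor its multiplicity. The formulas also supply exact reference values for testing RLCT estimators on deep nonlinear models.

The results are asymptotic, assume realizability, and exclude a null set of parameters. They do not certify any particular checkpoint, or cover exactly degenerate weights such as zeroed neurons. The upper bound $\lambda\le\sum_a\lambda_a$ does hold without genericity. There is no conflict with the layer dependence measured by Ferry et al., whose experiments use other architectures and fixed finite samples. Under our hypotheses, the depth of an adapter can affect only lower-order terms.

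We have not determined the multiplicity beyond the range of Theorem 3.2.1. Nor have we determined the coefficient at high rank for grouped-query attention or for fewer than four heads. These questions, and that of non-generic true updates, remain open.

## References

- M. Aoyagi. Consideration on the learning efficiency of multiple-layered neural networks with linear units. *Neural Networks* 172:106132, 2024.
- M. Aoyagi and S. Watanabe. Stochastic complexities of reduced rank regression in Bayesian estimation. *Neural Networks* 18:924–933, 2005.
- P. Diaconis and M. Shahshahani. On nonlinear functions of linear combinations. *SIAM J. Sci. Stat. Comput.* 5:175–191, 1984.
- H. Federer. *Geometric Measure Theory*. Springer, 1969.
- K. Ferry, A. Monod and K. Yano. Singular geometry of low-rank adaptation. arXiv:2610.32854, 2026.
- A. Grattafiori et al. The Llama 3 herd of models. arXiv:2407.21783, 2024.
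- E. J. Hu et al. LoRA: Low-rank adaptation of large language models. arXiv:2106.09685, 2021.
- R. Kaufman. On Hausdorff dimension of projections. *Mathematika* 15:153–155, 1968.
- P. V. Konda. Identifiability of LLaMA-style decoders. arXiv:2612.02679, 2026.
- S. Lin. Ideal-theoretic strategies for asymptotic approximation of marginal likelihood integrals. *J. Algebr. Stat.* 8:22–55, 2017.
- W. R. Morrow. Multi-head self attention is a parameter identification mechanism. arXiv:2609.01231, 2026.
- R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.
- V.-H. Tran et al. Functional equivalence in attention: A comprehensive study with applications to linear mode connectivity. arXiv:2606.17830, 2026.
- Z. Treisman. Arcs, varieties of complexes, and the learning coefficient of reduced-rank regression. arXiv:2612.21638, 2026.
- V. Varadarajan, M. More, A. Das and D. Gupta. Symmetries and singularities. arXiv:2609.14663, 2026.
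- G. Wang, J. Hoogland, S. van Wingerden, Z. Furman and D. Murfet. Differentiation and specialization of attention heads via the refined local learning coefficient. *ICLR*, 2025.
- S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.
- Y. Zeng and K. Lee. The expressive power of low-rank adaptation. *ICLR*, 2024.
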